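# Global Convergence of Auxiliary Learning for Orthogonal Teachers in the Large-Input Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that auxiliary tasks can decide whether a neural network finds its target at all. We prove this in a teacher-student model with Gaussian inputs, $K$ orthonormal teacher units and read-outs fixed at their teacher values, in the limit of input dimension $N\to\infty$. A ReLU student of the same width, trained by plain online SGD from a Gaussian initialization, recovers every teacher unit from $N\,\mathrm{poly}(K)$ samples in two settings. In the first, $K$ is large, the main read-out is any bounded vector with variance bounded below, and the auxiliary read-outs are one constant vector and polylogarithmically many random sign vectors. In the second, the main task is the soft committee machine, and two explicit auxiliary tasks suffice for every $K$. Without auxiliary tasks, noisy SGD on a $\pm1$ read-out keeps an error of order $K$ at every sample size proportional to $N$. For SGD constrained to orthonormal weights, in the limit of small learning rate, we also determine exactly which subspace is learned from an arbitrary family of Lipschitz tasks.

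## 1 Introduction

Training on additional outputs often improves a network on the one output that matters (Caruana, 1997; Baxter, 2000). Milanesio, Ingrosso and Osella (2026) studied this effect for online stochastic gradient descent (SGD) in a teacher-student model. They computed the stationary error of a student that has already reached the teacher. They also reported a larger effect that their theory does not cover. With four erf units, 457 of 900 runs reached the teacher on the main task alone, and 825 did so with an auxiliary task. They left its explanation open.

An explanation requires control of the whole non-convex trajectory, with no spare student units. We obtain such control for ReLU networks with orthonormal teachers and fixed read-outs, in the large-input limit. The mechanism is that the read-outs attach a label to each hidden unit. The linear part of the activation turns these labels into a small overlap of each student unit with the right teacher unit, with the right sign. The nonlinear part then amplifies this overlap.

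We prove three results.

1. For large $K$, polylogarithmically many random auxiliary tasks and one constant task make plain SGD converge to the teacher. The main read-out needs bounded entries and variance bounded below, but no symmetry (Theorem 1).
2. For the soft committee machine, two auxiliary tasks suffice at every width, however small their weight (Theorem 2). With a third one, any main task of small weight is learned, even if its read-out is unknown and trained (Corollary 1).
3. For orthogonality-constrained SGD at small learning rate, we compute the limit of the dynamics for any activation and any tasks that are Lipschitz (Theorem 3).

### 1.1 Previous literature

**Teacher-student dynamics.** The order parameter equations are due to Saad and Solla (1995) and Biehl and Schwarze (1995). Goldt et al. (2019) justified them for smooth bounded activations. With one task, their solution stalls on a symmetric plateau, whose length grows with $\log N$ (Biehl et al., 1996). Barber et al. (1996) and West and Saad (1998) observed that breaking the symmetry between hidden units shortens this plateau.

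**ReLU networks.** At equal widths, the single-task loss has spurious minima (Safran and Shamir, 2018), which often trap gradient descent in experiments (Huang et al., 2026). Tian (2017) proved convergence for orthonormal teachers from a two-parameter family of symmetric initial states that already favour the correct matching. This is the closest precursor of Theorem 2, and symmetry reductions were developed further by Arjevani and Field (2019). Li et al. (2026) analyse two units from small initialization. For many units, Zhu et al. (2025) assume weak recovery, and Ren et al. (2025) need information exponent above two, which excludes ReLU. Zhou et al. (2026) use a modified gradient flow with at least $N^3$ student units and $N^3$ samples. We know of no earlier guarantee for unmodified SGD from a random initialization in ReLU networks of equal, arbitrary width.

**Multi-task feature learning.** Ge et al. (2019) recover two-layer networks by a method of moments, with as many outputs as hidden units. Collins et al. (2024) prove subspace recovery from multi-task pretraining on classification tasks. The subspace in Theorem 3 is a multi-task version of the staircase subspace of Abbe et al. (2022) and Dandi et al. (2024). Bietti et al. (2023) exploit positive semidefinite overlaps when the link function is refitted infinitely fast. They also show that orthogonality-constrained flow with a fixed link can be trapped. Theorem 3 describes the fixed-link case at sample sizes proportional to $N$.

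## 2 Several tasks in the teacher-student framework

### 2.1 Problem setup

We use the model of Milanesio et al. (2026), with any number of outputs. Inputs are $x\sim\mathcal N(0,I_N)$. The teacher weights $W^*$ and the initial student weights $W$ are independent $K\times N$ standard Gaussian matrices, with $K\ge2$. The pre-activations are $h=Wx/\sqrt N$ and $h^*=W^*x/\sqrt N$. Except in Section 3.4, the activation is $g(s)=\max(s,0)$.

Task $a$ has a weight $\beta_a\in(0,1]$ and a read-out $u^a\in\mathbb R^K$, shared by teacher and student. Its outputs are $y_a=u^a\cdot g(h)$ and $y_a^*=u^a\cdot g(h^*)$. The main task is $a=0$, with read-out $v=u^0$ and error $\epsilon_{\rm main}=\mathbb E(y_0^*-y_0)^2$.

Each step uses a fresh input and independent label noises $z_a\sim\mathcal N(0,1)$. Online SGD on the loss $\frac12\sum_a\beta_a(y_a^*-y_a+\sigma z_a)^2$, with $\sigma\ge0$, is

$$
W\leftarrow W+\frac{\mu}{\sqrt N}\,\zeta x^T,\qquad \zeta=\sum_a\beta_a\,(y_a^*-y_a+\sigma z_a)\,\nabla_h y_a . \tag{1}
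$$

The mean update depends on the tasks only through the matrix

$$
A=\sum_a\beta_a u^a(u^a)^T .
$$

### 2.2 The large-input limit

The order parameters are $Q=WW^T/N$ and $R=WW^{*T}/N$. The teacher overlap $W^*W^{*T}/N$ tends to $I$. After $t$ steps we set $\tau=\mu t/N$. The limiting equations are

$$
\dot R=\mathbb E[\zeta h^{*T}],\qquad \dot Q=\mathbb E[\zeta h^T+h\zeta^T]+\mu\,\mathbb E[\zeta\zeta^T],\qquad R(0)=0,\quad Q(0)=I. \tag{2}
$$

All the solutions below satisfy $Q-RR^T\succ0$. Lemma 1 in Appendix A then shows that SGD follows them on bounded intervals of $\tau$, in probability as $N\to\infty$. We measure the distance to the teacher by

$$
d=\operatorname{tr}(Q-2R+I)=\lim_{N\to\infty}\|W-W^*\|_F^2/N,\qquad\text{so that}\qquad \epsilon_{\rm main}\le|v|^2d .
$$

The letters $c,C$ denote positive constants that may change between lines. We say that the dynamics **converges by time $\tau_0$** if (2) has a global solution and

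$$
d(\tau)\le e^{-c(\tau-\tau_0)}+CK\mu\sigma^2\qquad\text{for all }\tau\ge\tau_0, \tag{3}
$$

with absolute constants.

## 3 Results

### 3.1 The main task alone

We first record the classical plateau in a form suited for comparison.

**Proposition 1.** *Let $v\in\{\pm1\}^K$ and $\mu,\sigma>0$, with no auxiliary task. Then the solution of (2) has $\epsilon_{\rm main}(\tau)\ge(K-2)/(4\pi)$ for every $\tau$.*

For $K\ge3$, no constant learning rate and no sample size proportional to $N$ is therefore enough. The proof is in Appendix A.

### 3.2 Random auxiliary tasks

**Theorem 1.** *Fix $\vartheta>0$ and $p_0\ge40$. There are $K_0$ and $C$ such that the following holds for $K\ge K_0$ and $m=\lceil(\log K)^{p_0}\rceil$.*

*Let $v\in[-1,1]^K$ either have empirical variance at least $\vartheta$ or equal $\mathbf 1$. Take as auxiliary read-outs the vector $\mathbf 1$ and $m$ independent uniform vectors in $\{\pm1\}^K$. Give every task, including the main one, the weight $1/m$.*

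*With probability at least $1-1/K$ over the auxiliary read-outs, for every $\sigma\ge0$ and every $\mu\le(K(1+\sigma))^{-C}$, the dynamics converges by time $\tau_0=C\log K$.*

By (3) and Lemma 1, an error $\epsilon_{\rm main}\le\epsilon$ is reached from $N\,\mathrm{poly}(K,\sigma,1/\epsilon)$ samples, with probability tending to one as $N\to\infty$. The auxiliary read-outs are chosen without reference to $v$. Balanced sign vectors $v$ satisfy the hypotheses of both Proposition 1 and Theorem 1. For them, the gain cannot be reproduced by retuning a constant learning rate.

Appendix B follows the trajectory through three stages. In a time of order $m/K$, the linear part of ReLU gives each unit an overlap close to $m/K$ with its own teacher unit. These overlaps then grow almost in unison, following

$$
\dot\omega=\frac{1}{2\pi}(1-\omega^2)\arcsin\omega .
$$

Finally $d$ contracts. The difficulty is that the units are strongly coupled throughout, since $A$ has rank at most $m+2$ and nonzero eigenvalues of order $K/m$.

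### 3.3 Two auxiliary tasks

When the auxiliary tasks are designed, their number need not grow with $K$.

**Theorem 2.** *Let $K\ge2$ and $0<\beta\le1/2$. Give the main task $v=\mathbf 1$ the weight $1-\beta$, and give the weight $\beta$ to each of*

$$
u^1_j=\cos(2\pi j/K),\qquad u^2_j=\sin(2\pi j/K).
$$

*There is an absolute constant $C$ such that, for every $\sigma\ge0$ and $\mu\le(K(1+\sigma))^{-C}$, the dynamics converges by time $\tau_0=K^C\log(1/\beta)$.*

The proof, in Appendix C, rests on a second Lyapunov function, different from the loss:

$$
V=\frac1K\Big[\tfrac12\operatorname{tr}(Q-I)-\log\det R\Big],\qquad \dot V\le-\frac{d}{64K}\quad\text{when }\mu=0 . \tag{4}
$$

The inequality holds at every symmetric circulant state with $R\succ0$ and $Q\succ R^2$, even when $\beta=0$. The only role of the auxiliary tasks is to make $R$ positive definite, so that $V$ is finite. This explains why the time depends only logarithmically on $\beta$.

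Any strict local minimum of the single-task loss leaves a nearby local minimum when $\beta$ is small. The auxiliary tasks therefore succeed by steering the trajectory away from such minima, which can remain present.

**Corollary 1.** *Use $\mathbf 1,u^1,u^2$ as auxiliary read-outs, each with weight $1/2$. Let the main task have weight $\alpha$ and an arbitrary teacher read-out $v^*$. Train the student's main read-out by SGD at rate $\mu/N$, from any initial value. For all sufficiently small $\alpha,\mu>0$, the limiting dynamics satisfies*

$$
\limsup_{\tau\to\infty}\big(d+|v-v^*|^2+\epsilon_{\rm main}\big)\le C'\mu\sigma^2,
$$

*where $C'$ depends only on $K$ and $v^*$.*

### 3.4 A general theory under an orthogonality constraint

Now let $y_a=F_a(h)$ and $y_a^*=F_a(h^*)$, for arbitrary fixed Lipschitz functions $F_a:\mathbb R^K\to\mathbb R$. This allows any Lipschitz activation and read-outs of any depth. Start from a uniformly random $W$ with $Q=I$, and replace (1) by the rotation

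$$
W\leftarrow W\exp\!\Big(\frac{\mu}{N^{3/2}}\big(W^T\zeta x^T-x\zeta^TW\big)\Big). \tag{5}
$$

This is SGD on the Stiefel manifold with its canonical metric (Edelman et al., 1998).

Write $P_U$ for the orthogonal projection onto $U$, and let $h\sim\mathcal N(0,I_K)$. Set $U_0=\{0\}$. Let $U_{j+1}$ be the smallest subspace that almost surely contains $\mathbb E[\nabla F_a(h)\mid P_{U_j}h]$ for every task $a$. These subspaces increase to a limit $U_*$.

**Theorem 3.** *For any finite family of Lipschitz tasks with positive weights, the iteration (5) satisfies*

$$
\lim_{\tau\to\infty}\ \lim_{\mu\to0}\ \lim_{N\to\infty}R=P_{U_*},
$$

*where the innermost limit is in probability. In the same limit,*

$$
\epsilon_{\rm main}\to2\,\mathbb E\operatorname{Var}\big(F_0(h)\mid P_{U_*}h\big).
$$

Appendix D proves the theorem and three consequences, all valid in this limit.

- **No negative transfer.** The final error does not depend on the task weights, and adding a task never increases it.
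- **One generic task suffices.** Let $g$ be Lipschitz and not affine, with $\mathbb Eg'(h_1)\ne0$, as for erf and ReLU. If one task is $u\cdot g(h)$ with the $|u_i|$ distinct and nonzero, then $U_*=\mathbb R^K$.
- **Tasks can cooperate.** For $g=\mathrm{erf}$, the main task $g(h_1)g(h_2)$ alone learns nothing. The auxiliary task $g(h_1)$ alone learns one unit. Together they learn both.

## 4 Discussion and Future Work

In this model, auxiliary tasks change what online SGD can learn from a number of samples proportional to the dimension. In the settings of Theorems 1 and 2, they also guarantee the convergence that the stationary theory of Milanesio et al. (2026) takes as a hypothesis.

Several restrictions remain. The teacher is orthonormal, and the auxiliary read-outs are known. The limit $N\to\infty$ is taken first, and we do not bound how large $N$ must be. The exponent 40 is not optimized, so Theorem 1 is an asymptotic statement, whereas Theorem 2 holds at every width. Our theorems do not cover unconstrained SGD with a single random auxiliary task, which is the experiment of Milanesio et al. Whether a bounded number of random tasks suffices for unconstrained SGD is the main question left open.

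# Appendix

## A The order parameter dynamics

### A.1 Explicit equations

The matrix $\mathbb E[\zeta x^T]$ is minus the gradient of the population loss $L(Q,R)$ with respect to $W/\sqrt N$. Set $G=-\partial L/\partial R$ and $\mathcal N=\mathbb E[\zeta\zeta^T]$, and let $B=2\,\partial L/\partial Q$, a symmetric matrix. The chain rule gives

$$
\mathbb E[\zeta h^{*T}]=G-BR,\qquad \mathbb E[\zeta h^T]=GR^T-BQ. \tag{6}
$$

It follows from (2) that

$$
Q=RR^T+SS^T+\Sigma,\qquad \dot S=-BS,\qquad \dot\Sigma=-B\Sigma-\Sigma B+\mu\mathcal N, \tag{7}
$$

with $S(0)=I$ and $\Sigma(0)=0$. In particular $\Sigma\succeq0$.

For ReLU, write $\rho_i=\sqrt{Q_{ii}}$, $\bar Q_{ij}=Q_{ij}/(\rho_i\rho_j)$ and $\bar R_{ij}=R_{ij}/\rho_i$. For two standard Gaussians with correlation $s$, the mean product of their ReLUs is

$$
f(s)=\frac s4+\frac{s\arcsin s+\sqrt{1-s^2}}{2\pi}=\sum_{k\ge0}c_ks^k .
$$

All $c_k$ are nonnegative, and $c_k=0$ for odd $k\ge3$. Also

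$$
c_0=\frac1{2\pi},\qquad c_1=\frac14,\qquad c_2=\frac1{4\pi},\qquad f(1)=f'(1)=\frac12 .
$$

With $f_\circ(s)=f(s)-sf'(s)$, differentiating the loss gives

$$
G_{ij}=A_{ij}f'(\bar R_{ij}),\qquad B_{ij}=A_{ij}f'(\bar Q_{ij})+\frac{\delta_{ij}}{\rho_i}\sum_lA_{il}\big[\rho_lf_\circ(\bar Q_{il})-f_\circ(\bar R_{il})\big]. \tag{8}
$$

While the $\rho_i$ stay in a compact subset of $(0,\infty)$, the matrix $B$ is bounded and $S$ is invertible. The solution can then be continued with $Q-RR^T\succ0$.

**Lemma 1.** *Suppose $\mu>0$ and the solution of (2) has $Q-RR^T\succ0$ on $[0,\bar\tau]$. Then the order parameters of SGD converge to it uniformly on this interval, in probability as $N\to\infty$.*

*Proof.* This is the standard fluid-limit argument. Take as the state the covariance of $(h,h^*)$, whose initial value tends to $I_{2K}$. One step changes $R$ by $\frac\mu N\zeta h^{*T}$, and changes $Q$ by

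$$
\frac\mu N\Big(\zeta h^T+h\zeta^T+\mu\frac{|x|^2}{N}\zeta\zeta^T\Big).
$$

Stop the process when it leaves a compact neighbourhood of the limiting path inside the positive definite cone. The drift is Lipschitz there, because Gaussian means of polynomially bounded functions are smooth in a nonsingular covariance.

Each increment has conditional mean $\frac\mu N(\text{drift}+O(N^{-1/2}))$ and conditional variance $O(N^{-2})$. By Doob's inequality, the martingale part over $O(N)$ steps tends to zero. Gronwall's inequality concludes the proof. ∎

### A.2 A neighbourhood of the teacher

Suppose $1\le A_{ii}\le3$, as in Theorems 1 and 2. Then $\|A\|\le3K$, and

$$
\operatorname{tr}\mathcal N\le\|A\|^2d+\sigma^2\operatorname{tr}A\le C(K^2d+K\sigma^2). \tag{9}
$$

**Lemma 2.** *There is $d_0=cK^{-8}$ such that $d\le d_0$ implies $\dot d\le-cd+\mu\operatorname{tr}\mathcal N$. Consequently, if $d(\tau_0)\le d_0$ and $\mu\le(K(1+\sigma))^{-C}$, the dynamics converges by time $\tau_0$.*

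*Proof.* Realize $h_i^*=x_i$ and $h_i-h_i^*=\Delta_i\cdot x$, with $x$ standard Gaussian, so that $d=\sum_i|\Delta_i|^2$. By (2),

$$
\dot d=-2\sum_{ij}A_{ij}\,\mathbb E\big[g'(h_i)(h_i-h_i^*)\,(g(h_j)-g(h_j^*))\big]+\mu\operatorname{tr}\mathcal N .
$$

Put $\phi_i=g'(x_i)\,\Delta_i\cdot x$. Both $g'(h_i)(h_i-h_i^*)$ and $g(h_i)-g(h_i^*)$ equal $\phi_i$ unless $h_i$ and $h_i^*$ have different signs. That event has probability at most $|\Delta_i|/2$, and on it the differences are at most $|\Delta_i\cdot x|$. By Hölder's inequality, their $L^2$ norms are at most $C|\Delta_i|^{5/4}$. The double sum is therefore $\mathbb E[\phi^TA\phi]+O(Kd^{9/8})$.

Let $\tilde\phi_i$ be the projection of $\phi_i$ onto Hermite polynomials of total degree at least three. It is a combination of $H_k(x_i)$ with $k\ge3$, and of $H_k(x_i)x_n$ with $k\ge2$ and $n\ne i$. Each such polynomial determines $i$, so the $\tilde\phi_i$ are orthogonal. Neither $g'(s)$ nor $sg'(s)$ is a polynomial, so $\mathbb E\tilde\phi_i^2\ge c|\Delta_i|^2$. Since $A\succeq0$,

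$$
\mathbb E[\phi^TA\phi]\ge\sum_iA_{ii}\,\mathbb E\tilde\phi_i^2\ge cd .
$$

This proves the first claim. By (9), for the stated $\mu$ we have $\dot d\le-cd+CK\mu\sigma^2$ on the set $\{d\le d_0\}$, and this set is invariant. Integration gives (3). ∎

### A.3 Proof of Proposition 1

The trace of $Q$ grows at most exponentially. On any bounded time interval, $\dot Q_{ii}\ge-C\sqrt{Q_{ii}}+\mu\beta_0^2\sigma^2/2$, so $Q_{ii}$ stays away from zero. The solution is therefore global.

Permuting teacher units with equal read-outs preserves (2). By uniqueness, the corresponding columns of $R$ are equal. Let $U$ be the space of vectors that sum to zero on each of the two sign classes of $v$. Then $RP_U=0$, so the student's output is independent of $P_Uh^*$. Keeping only the second Hermite component,

$$
\epsilon_{\rm main}\ge\operatorname{Var}\mathbb E[y_0^*\mid P_Uh^*]\ge c_2\|P_U\operatorname{diag}(v)P_U\|_F^2=c_2\dim U\ge\frac{K-2}{4\pi}.\qquad∎
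$$

## B Convergence with random auxiliary tasks

In this appendix $K$ is large, and constants may depend on $\vartheta$ and $p_0$. Put

$$
\Lambda=\log K,\qquad \nu=m/K,\qquad \varepsilon=C\sqrt{\Lambda/m},\qquad \delta=m^{-1/4}.
$$

Every fixed power of $m$ is $K^{o(1)}$. We work on $[0,\bar\tau]$ with $\bar\tau=C_1\Lambda$, where the absolute constant $C_1$ is chosen in B.4.

### B.1 The task matrix and two norms

Write $A=aa^T$, where the columns of $a$ are the read-outs divided by $\sqrt m$. If $v=\mathbf 1$, merge the two equal columns. By Hoeffding's inequality and a union bound, with probability at least $1-1/K$ we have, for all $i\ne j$,

$$
A_{ii}=1+O(1/m),\quad |A_{ij}|\le\varepsilon,\quad \Big|\sum_{l\ne i}A_{il}^3\Big|\le\frac{CK}{m^2},\quad \|\nu a^Ta-\Gamma_0\oplus I_m\|\le K^{-1/2+o(1)}. \tag{10}
$$

Here $\Gamma_0$ is the block of the deterministic columns. Its eigenvalues lie in $[c,C]$ by the hypothesis on $v$. For the third bound, condition on row $i$ of $a$. The $A_{il}$ are then independent, and each is a symmetric variable of variance $1/m$ shifted by $O(1/m)$. Hence $\mathbb EA_{il}^3=O(m^{-2})$.

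The rest of the proof is deterministic. By (10), the nonzero eigenvalues of $A$ have order $1/\nu$. Let $\Pi$ be the projection onto the range of $A$, so that $\Pi\mathbf 1=\mathbf 1$, and let $P(\tau)=I-e^{-c_1A\tau}$. Since $\dot P=c_1a\,e^{-c_1\tau a^Ta}a^T$ and $\Pi=\int_0^\infty\dot P$,

$$
\dot P_{ij}=c_1e^{-c_1\tau/\nu}A_{ij}+O(e^{-c\tau/\nu}/m),\qquad \Pi_{ij}=\nu\big(A_{ij}+O(1/m)\big). \tag{11}
$$

For vectors and matrices, define

$$
\|y\|_*=\max\big(|y|_\infty,\sqrt\nu\,|y|_2\big),\qquad \|Z\|_\#=\max\Big(\|Z\|_F,\ \max_i\frac{|Z_{i\cdot}|_2}{\sqrt\nu},\ \max_j\frac{|Z_{\cdot j}|_2}{\sqrt\nu}\Big).
$$

Both norms are monotone in the absolute values of the entries. The second is submultiplicative, and $\|\mathbf 1\|_*=\sqrt m$. We write $O_*$ and $O_\#$ for bounds in these norms.

Call $\Gamma$ a *filter* if $\Gamma=\Pi\Gamma\Pi$ and $\|\Gamma\|\le C$. Its rows and columns have norm $O(\sqrt\nu)$, and its entries are $O(\nu)$. The Cauchy–Schwarz inequality gives

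$$
\begin{gathered}
\|\Gamma y\|_*+\|\Gamma\operatorname{diag}(y)\|_\#+\|\operatorname{diag}(y)\Gamma\|_\#\le C\|y\|_*,\\
\|\Gamma Z\|_\#,\ \|Z\Gamma\|_\#\le C\|Z\|_\#,\qquad \big\|\big((\Gamma Z)_{ii}\big)_i\big\|_*\le C\nu\|Z\|_\# .
\end{gathered} \tag{12}
$$

Let $k(\tau)=\nu^{-1}e^{-c\tau/\nu}$. Then $\Pi$, $P$, $e^{c\tau/\nu}(\Pi-P)$ and $\dot P/k$ are filters.

The symbol $\varsigma$ denotes any function of time bounded by $K^{o(1)}(e^{-c\tau/\nu}+1/K)$. This class is closed under convolution with $k$, and $\int_0^{\bar\tau}\varsigma\le K^{-1+o(1)}$.

### B.2 Decomposition of the dynamics

We first take $\mu=0$. In this appendix $W=(R,S)$ and $W^*=(I,0)$ are $K\times2K$ matrices, and $w_i$ is the $i$-th row of $W$. Set

$$
\tilde f(s)=f(s)-c_0-c_1s,\qquad \psi(s)=\tilde f'(s)=\frac{\arcsin s}{2\pi},\qquad \kappa=\tilde f(1)>0,\qquad \omega_i=\bar R_{ii}.
$$

A superscript $o$ denotes the off-diagonal part, and $\circ$ is the entrywise product. Define

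$$
G^o_1=(A\circ\psi(\bar R))^o,\qquad M^o=(A\circ\psi(\bar Q))^o,\qquad \Phi=\operatorname{diag}(A_{ii}\psi(\omega_i)).
$$

By (8), the matrix $D=B-c_1A-M^o$ is diagonal, say $D=\operatorname{diag}(b)$. The equation $\dot W=GW^*-BW$ becomes

$$
\dot W=Y+F,\qquad Y=c_1A(W^*-W),\qquad F=\Phi W^*-DW+E,\qquad E=G_1^oW^*-M^oW .
$$

Duhamel's formula gives

$$
Y(\tau)=\dot P(\tau)\,(I,-I)-\int_0^\tau\dot P(\tau-s)F(s)\,ds. \tag{13}
$$

Put $\gamma_i=(Y+E)_{i\cdot}\cdot w_i/\rho_i$. We need two expressions for $\dot\rho_i$, the second of which uses (8), and one for $\dot\omega_i$:

$$
\dot\rho_i=A_{ii}\omega_i\psi(\omega_i)-b_i\rho_i+\gamma_i, \tag{14}
$$

$$
\dot\rho_i=-c_0\big(A(\rho-\mathbf 1)\big)_i+\frac{Y_{i\cdot}\cdot w_i}{\rho_i}+\sum_jA_{ij}\big[\tilde f(\bar R_{ij})-\rho_j\tilde f(\bar Q_{ij})\big], \tag{15}
$$

$$
\rho_i\dot\omega_i=A_{ii}\psi(\omega_i)(1-\omega_i^2)+Y_{ii}-(M^oR)_{ii}-\omega_i\gamma_i. \tag{16}
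$$

**The reference trajectory.** Let $\lambda(s)=\psi(s)(1-s^2)/s$, extended by zero for $s>1$. This function is Lipschitz. It is nonincreasing on $[0,\infty)$, because the nonzero Taylor coefficients of $\arcsin$ decrease. Define the scalar $\omega$ and the relative deviations $\eta_i$ by

$$
\dot\omega=\omega\lambda(\omega),\quad\omega(0)=\nu,\qquad \hat\omega_i=\omega_i+(\Pi-P)_{ii},\qquad \eta_i=\frac{\hat\omega_i}{\omega}-1 .
$$

Let $b_{\rm ref}=\omega\psi(\omega)\ge0$ and $\bar\eta(\tau)=\sup_{s\le\tau}\|\eta(s)\|_*$. By (11), $\bar\eta(0)\le Cm^{-1/2}$.

**The remainder.** Let $W_d$ solve $\dot W_d=\Phi W^*-DW_d$ with $W_d(0)=(0,I)$. It consists of two diagonal blocks. Put $H=W^*-W_d$, and define $X$ by

$$
W=W_d+PH+X .
$$

Then $X(0)=0$ and $Y=\dot PH-c_1AX$. Substitution gives

$$
\dot X=-(c_1A+b_{\rm ref})X+E-(D-b_{\rm ref})(PH+X)+P(\dot W_d-b_{\rm ref}H). \tag{17}
$$

### B.3 The units move together

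We claim that, on $[0,\bar\tau]$,

$$
\|X\|_\#\le\Lambda^2,\qquad \|\rho-\mathbf 1\|_*\le\delta,\qquad \|\eta\|_*\le\delta,\qquad |b|_\infty\le m. \tag{18}
$$

These inequalities are strict at time zero. We assume them up to some time and improve each one, which proves the claim by continuity.

**Step 1: off-diagonal terms.** By (18), $\|(\omega_i-\omega)_i\|_*\le C\delta$ and $|\omega_i|\le C\omega$. The rows of $PH$ have norm at most $C\sqrt\nu\|H\|$, and $\|H\|$ is the largest row norm of $H$. Since $\rho_i\le2$, this forces $\|H\|\le C$. Hence all rows and columns of $W-W_d$ have norm at most $C\sqrt\nu\Lambda^2$.

Comparing the rows of $W_d$ with those of $W$ now gives

$$
\|H\|\le C\big(\sqrt{1-\omega}+\sqrt\delta\big). \tag{19}
$$

It also shows that each of the diagonal matrices $HW^{*T}$, $-HW_d^T$ and $\frac12HH^T$ equals $(1-\omega)I+\operatorname{diag}(O_*(\delta))$. Expanding $Q=WW^T$ and $R=WW^{*T}$ with (12), we obtain

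$$
Q^o=-2(1-\omega)(P-P^2)^o+O_\#(\Lambda^4)=O_\#(\Lambda^4+\varsigma),\qquad \bar R^o=(1-\omega)\Pi^o+O_\#(\Lambda^2+\varsigma).
$$

The entries of these matrices are at most $K^{-1/2+o(1)}$, and $\psi(s)=s/(2\pi)+O(s^3)$. Using $|A_{ij}|\le\varepsilon$,

$$
\|M^o\|_\#\le C\varepsilon\Lambda^4+\varsigma,\qquad E=\frac{1-\omega}{2\pi}(A\circ\Pi)^oW^*+O_\#(\varepsilon\Lambda^6+\varsigma). \tag{20}
$$

The leading term of $E$ has $\#$-norm at most $C\varepsilon\sqrt m\le C\sqrt\Lambda$.

Both $F$ and $W$ are sums of diagonal blocks with entries at most $K^{o(1)}$ and a matrix of $\#$-norm at most $K^{o(1)}$. The same holds for $F(s)W(\tau)^T$. By (12), its product with a filter has diagonal entries at most $K^{-1+o(1)}$.

The same bound holds for $E_{i\cdot}\cdot w_i$ and for the sum over $j\ne i$ in (15), since both are quadratic in the rows of $R^o$ and $Q^o$. With (13), this gives

$$
|\gamma_i|+|Y_{i\cdot}\cdot w_i|\le C\Lambda^2e^{-c\tau/\nu}+K^{-1+o(1)}. \tag{21}
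$$

**Step 2: norms.** Let $\mathcal A=c_0A+\kappa I$. Equation (15) reads

$$
\dot\rho=-\mathcal A(\rho-\mathbf 1)+(\tilde f(\omega)-\kappa)\mathbf 1+e,\qquad \|e\|_*\le C(\omega^2\bar\eta+m^{-1/2})+\varsigma. \tag{22}
$$

By (12), in the operator norm induced by $\|\cdot\|_*$, the matrix $e^{-\mathcal A\tau}$ is bounded by $Ce^{-\kappa\tau}$, and $\mathcal Ae^{-\mathcal A\tau}$ is bounded by $C(k(\tau)+e^{-\kappa\tau})$. Since $\Pi\mathbf 1=\mathbf 1$, we also have $\|e^{-\mathcal A\tau}\mathbf 1\|_*\le C\sqrt m\,e^{-c\tau/\nu}$.

Apply Duhamel's formula to (22). The forcing along $\mathbf 1$ contributes at most $K^{-1+o(1)}$ to $\rho-\mathbf 1$. Its time derivative is bounded, so after an integration by parts it contributes $\varsigma$ to $\dot\rho$. Since $\omega^2\bar\eta$ is nondecreasing,

$$
\|\rho-\mathbf 1\|_*\le C(\omega^2\bar\eta+m^{-1/2}),\qquad \|\dot\rho\|_*\le C(\omega^2\bar\eta+m^{-1/2})+\varsigma. \tag{23}
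$$

Solving (14) for $b$ gives

$$
\|b\|_*\le C(\sqrt m\,\omega^2+m^{-1/2})+\varsigma,\qquad b=\big(\omega_i\psi(\omega_i)\big)_i+O_*(\delta+\varsigma). \tag{24}
$$

By (21), every $\varsigma$ in this step is $O(\sqrt m\Lambda^2)$. Hence $|b|_\infty=o(m)$, which improves the last bound in (18).

**Step 3: alignments.** Write (16) as

$$
\dot{\hat\omega}_i=\theta_i\hat\omega_i\lambda(\hat\omega_i)+e_i',\qquad \theta_i=A_{ii}/\rho_i .
$$

The error $e'$ has five sources, which we bound in $\|\cdot\|_*$.

- Replacing $\omega_i$ by $\hat\omega_i$ in the first term of (16) costs $\nu\varsigma$.
- The term $\omega_i\gamma_i$ costs $\omega\varsigma$.
- The term $(M^oR)_{ii}$ costs $C\nu\Lambda^2\|M^o\|_\#$.
- The first term of (13) combines with the derivative of $(\Pi-P)_{ii}$ to give $\dot P_{ii}(1/\rho_i-1)$. By (23), this costs $C\nu k(\omega^2+m^{-1/2})$.
- The integral in (13) is estimated next.

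In that integral, the part $\Phi W^*-DW$ of $F$ contributes at most $C\nu k(\tau-s)\big(\sqrt m\,\omega+\Lambda^2\|b\|_*\big)$, by (12). The remainder of $E$ in (20) contributes at most $\nu k(\tau-s)(C\varepsilon\Lambda^6+\varsigma)$. For the leading term of $E$, we use the cancellation in (10) together with (11):

$$
\Big|\sum_{l\ne i}\dot P_{il}A_{li}\Pi_{li}\Big|\le C\nu^2k\Big(\Big|\sum_{l\ne i}A_{il}^3\Big|+\frac{K\varepsilon^2}{m}\Big)\le\frac{C\nu k\Lambda}{m}.
$$

This vector therefore has $*$-norm at most $C\nu k\Lambda m^{-1/2}$.

Collecting the terms, and using (24) and $\omega\ge\nu$, we get

$$
\int_0^\tau\frac{\|e'\|_*}{\omega}\le C\Lambda^8m^{-1/2}.
$$

The relative deviations obey

$$
\dot\eta_i=(1+\eta_i)\Big[\theta_i\big(\lambda(\hat\omega_i)-\lambda(\omega)\big)+(\theta_i-1)\lambda(\omega)\Big]+\frac{e_i'}{\omega}.
$$

Since $\lambda$ is nonincreasing, the first term in the bracket cannot increase $|\eta_i|$. Dropping it and using (23),

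$$
\bar\eta(\tau)\le C\Lambda^8m^{-1/2}+C\int_0^\tau\omega^2\lambda(\omega)\,\bar\eta .
$$

The kernel has total mass $\int\omega\dot\omega\le1/2$. Gronwall's inequality therefore gives $\bar\eta\le C\Lambda^8m^{-1/2}$, which is $o(\delta)$ because $m\ge\Lambda^{40}$. With (23), this improves the two middle bounds in (18).

**Step 4: the remainder.** The function $s\psi(s)$ satisfies

$$
|\omega_i\psi(\omega_i)-\omega\psi(\omega)|\le C\min\Big(\frac{|\omega_i-\omega|}{\sqrt{1-\omega}},\ \sqrt{|\omega_i-\omega|}\Big).
$$

By (24), $\|D-b_{\rm ref}\|\le C\sqrt\delta+\varsigma$. Now use (19), the inequality $\sqrt{\delta s}\le s/\delta+\delta^2$, and $\|\delta^2\mathbf 1\|_*=1$. They give $\|b-b_{\rm ref}\mathbf 1\|_*\|H\|\le C+\varsigma$. Hence

$$
\|(D-b_{\rm ref})(PH+X)\|_\#\le C+C\sqrt\delta\Lambda^2+\varsigma\le C+\varsigma .
$$

Apply Duhamel's formula to (17). The propagator is bounded in $\|\cdot\|_\#$, because $e^{-c_1A\tau}=I-P$ and $b_{\rm ref}\ge0$. The last term of (17) has norm at most $K^{o(1)}$, and its columns lie in the range of $\Pi$. The propagator decays there at rate $c/\nu$, so this term contributes $o(1)$. Therefore

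$$
\|X\|_\#\le C\bar\tau\sqrt\Lambda=o(\Lambda^2).
$$

This completes the proof of (18).

### B.4 Final contraction

Let $y=c_0A(\rho-\mathbf 1)$. By (22) and (23), $|y|_\infty\le C(1-\omega)+o(1)$ for $\tau\ge1$, with $C$ absolute. We split $\frac12\dot d=\langle\dot W,W-W^*\rangle$ according to $f=c_0+c_1s+\tilde f$.

- The linear part contributes $\langle Y,W-W^*\rangle\le0$.
- The constant part contributes $-\sum_iy_i(\rho_i-\omega_i)\le-\sum_iy_i(1-\omega_i)\le|y|_\infty d$.
- The off-diagonal terms of $\tilde f$ contribute at most $C\varepsilon(1+\|W\|)^2d=o(d)$. Here we use $\|Q-I\|_F\le(1+\|W\|)\sqrt d$ and $\|W\|\le C\Lambda^2$.
- The diagonal terms of $\tilde f$ contribute

$$
-\sum_iA_{ii}\Big[\big(\kappa\rho_i-\tilde f(\omega_i)\big)(\rho_i-\omega_i)+\psi(\omega_i)(1-\omega_i^2)\Big].
$$

Near $\rho_i=\omega_i=1$, the last bracket is $(1+o(1))\big[\kappa(\rho_i-1)^2+\frac12(1-\omega_i)\big]$. This is at least an absolute constant times $|w_i-w_i^*|^2=(\rho_i-1)^2+2\rho_i(1-\omega_i)$.

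Consequently $\dot d\le-cd$ once $1-\omega$ is below an absolute constant, which happens by time $C\Lambda$. Both $c$ and $C$ are absolute here. Since $d\le CK$ at that time, a large enough $C_1$ gives $d(\bar\tau)\le K^{-10}$.

### B.5 Positive learning rate

For $\mu>0$, use (7). The matrix $W=(R,S)$ obeys the same equation as before, with coefficients evaluated at $Q=WW^T+\Sigma$. Add the hypothesis $\operatorname{tr}\Sigma\le K^{-10}$ to (18).

For the stated $\mu$, the expansion of $Q$ and equations (14)–(16) then acquire errors $O(K^{-7})$. These are smaller than every error retained in B.3, so that argument is unchanged. It gives

$$
B=c_1A+D+M^o\succeq-(1+\varsigma)I .
$$

By (7) and (9), $\operatorname{tr}\Sigma\le\mu K^C(1+\sigma^2)$ on $[0,\bar\tau]$. This improves the added hypothesis if the exponent in the bound on $\mu$ is large enough.

The computation in B.4 depends only on $(Q,R)$, and now gives $\dot d\le-cd+\mu\operatorname{tr}\mathcal N$. Hence $d(\bar\tau)\le K^{-9}\le d_0$, and Lemma 2 proves Theorem 1. ∎

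## C Convergence with two auxiliary tasks

### C.1 Fourier modes

Index the units by $\mathbb Z_K$. Then $A_{ij}=1-\beta+\beta\cos(2\pi(i-j)/K)$, which lies in $[0,1]$. Equations (2) are invariant under simultaneous translation or reflection of the student and teacher indices. By uniqueness, $Q,R,G,B$ are symmetric circulant matrices.

Let $p(\xi),r(\xi),\varphi(\xi),b(\xi)$ be their respective eigenvalues, which are even functions of $\xi\in\mathbb Z_K$. Write $\langle\cdot\rangle$ for the uniform average over $\xi$, and set

$$
q=\rho^2=\langle p\rangle,\qquad \bar p=p/q,\qquad \bar r=r/\rho,\qquad \omega=\bar R_{00}=\langle\bar r\rangle .
$$

Then $p\ge r^2$ and $d/K=(1-\rho)^2+2\rho(1-\omega)$.

Let $\chi\in\mathbb Z_K$ equal $0$ with probability $1-\beta$, and $\pm1$ with probability $\beta/2$ each. Under $\mathbb E_k$, draw $\chi$ and then draw $(\xi_1,\dots,\xi_k)$ uniformly subject to $\sum_l\xi_l=\chi$. This law is exchangeable, and any $k-1$ coordinates are independent and uniform. For symmetric circulant matrices $Z^{(l)}$ with eigenvalues $\hat Z^{(l)}$, Fourier inversion gives

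$$
\sum_jA_{0j}\prod_{l=1}^kZ^{(l)}_{0j}=\mathbb E_k\prod_{l=1}^k\hat Z^{(l)}(\xi_l). \tag{25}
$$

### C.2 All modes become positive

By (6), (8) and (25),

$$
\dot r=\varphi-br,\qquad \varphi(\xi)=c_1K\,\mathbb P(\chi=\xi)+\sum_{k\ge2}kc_k\,\mathbb E_k\big[\bar r(\xi_2)\cdots\bar r(\xi_k)\mid\xi_1=\xi\big].
$$

If all $r(\xi)$ are nonnegative, so are all $\varphi(\xi)$. This is an instance of the Schur product theorem. It shows that the condition $r\ge0$ is preserved.

While $q\in[1/2,2]$, equations (8) and (9) bound $|b|$, $|\varphi|$ and $|\dot q|$ by $CK$. Hence $q$ stays in this interval until time $\tau_1=c/K$. During this time,

$$
\varphi(0)\ge c_1,\qquad \varphi(\xi+1)\ge c_2\beta\,\bar r(\xi).
$$

Integrating successively for $\xi=0,\dots,K-1$ shows that, at time $\tau_1$,

$$
r(\xi)\ge e^{-C}\frac{(c\beta\tau_1)^{\xi+1}}{(\xi+1)!}.
$$

The function in (4) is $V=\langle\frac12(p-1)-\log r\rangle$, an average of nonnegative terms. We have shown that

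$$
V(\tau_1)\le CK\log(K/\beta). \tag{26}
$$

### C.3 The Lyapunov inequality

**Lemma 3.** *If $r>0$ and $p>r^2$, then $\dot V\le-d/(64K)+\mu\operatorname{tr}\mathcal N/(2K)$.*

*Proof.* By (6),

$$
\dot V=\big\langle b(1-p)-\varphi\,(1/r-r)\big\rangle+\frac{\mu\operatorname{tr}\mathcal N}{2K}.
$$

The first term is the derivative $\ell'$ of $\ell=L/K$ in the direction

$$
Q'=2(I-Q),\qquad R'=R^{-1}-R .
$$

In this direction, $\rho'=(1-q)/\rho$, $\bar Q'=2(I-\bar Q)/q$ and $\bar R'=(\bar R^{-1}-\bar R)/q$. Define

$$
s_k=\sum_jA_{0j}\bar Q_{0j}^k,\qquad m_k=\sum_jA_{0j}\bar R_{0j}^k,\qquad n_k=\sum_jA_{0j}\bar R_{0j}^{k-1}(\bar R^{-1})_{0j}.
$$

Up to an additive constant, $\ell=\sum_kc_k\ell_k$ with $\ell_k=\frac12qs_k-\rho m_k$. We may differentiate term by term, since the entries of $\bar R$ and the off-diagonal entries of $\bar Q$ lie in $(-1,1)$.

**Degrees zero and one.** We have $s_0=m_0=(1-\beta)K\ge1$, so $-\rho\ell_0'\ge(1-\rho)(1-q)$. Next, $\ell_1=\mathbb E_1[p/2-r]$, so

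$$
\ell_1'=\mathbb E_1[1-p-1/r+r]\le-\mathbb E_1\frac{(1-r)^2(1+r)}{r}\le0 .
$$

**Even degrees $k\ge2$.** We use three inequalities:

$$
s_k\ge1,\qquad m_k\le\omega^{k-2},\qquad n_k\ge\omega^{k-2}. \tag{27}
$$

The first holds because $A_{00}=1$ and $A_{0j}\ge0$. The second follows from $A_{0j}\le1$, $|\bar R_{0j}|\le\omega$ and $\sum_j\bar R_{0j}^2\le1$.

For the third, (25) gives $n_k=\mathbb E_k[\bar r(\xi_2)\cdots\bar r(\xi_k)/\bar r(\xi_1)]$. Exchange $\xi_1$ and $\xi_2$, average the two expressions, and use $s+1/s\ge2$. This leaves $\mathbb E_k[\bar r(\xi_3)\cdots\bar r(\xi_k)]=\omega^{k-2}$. This step is a case of Fiedler's inequality $R\circ R^{-1}\succeq I$.

Differentiation gives

$$
\ell_k'=(1-q)s_k-k(s_k-1)-\frac{1-q}{\rho}m_k-\frac k\rho(n_k-m_k).
$$

Using the bound on $n_k$ in (27),

$$
-\rho\ell_k'\ge(1-q)(\omega^{k-2}-\rho)+(k-1+q)\big[\rho(s_k-1)+\omega^{k-2}-m_k\big].
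$$

The square bracket is nonnegative by (27).

**Summation.** Keep the square bracket only for $k=2$, and call it $J=\rho(s_2-1)+1-m_2$. The even coefficients $c_k$, including $c_0$, sum to $1/4$. Therefore

$$
-\rho\ell'\ge\tfrac14(1-q)(1-\rho)-(1-q)\Theta+c_2(1+q)J,\qquad \Theta=\sum_{k\ge4}c_k(1-\omega^{k-2}). \tag{28}
$$

The tail coefficients satisfy

$$
\sum_{k\ge4}c_k=\frac14-\frac3{4\pi}<\frac1{80},\qquad \sum_{k\ge4}kc_k=\frac14-\frac1{2\pi}<\frac1{10}.
$$

Hence $0\le\Theta\le\min\big(\frac1{80},\frac{1-\omega}{10}\big)$, and so $\Theta^2\le(1-\omega)/800$.

To bound $J$, write

$$
s_2-2m_2+1=\mathbb E_2\big[\bar p(\xi_1)\bar p(\xi_2)-2\bar r(\xi_1)\bar r(\xi_2)+1\big].
$$

The integrand is nonnegative. Restricting to $\chi=0$, which has probability at least $1/2$, gives

$$
s_2-2m_2+1\ge\tfrac12\langle\bar p^2-2\bar r^2+1\rangle\ge\tfrac25\langle\bar p-2\bar r+1\rangle=\tfrac45(1-\omega).
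$$

The middle inequality holds pointwise. The difference of its two sides is concave in $\bar r\in[0,\sqrt{\bar p}]$, so it suffices to check the endpoints. There it follows from $\bar p^2+1\ge\frac45(\bar p+1)$ and $(\bar p-1)^2\ge(\sqrt{\bar p}-1)^2$. Consequently $J\ge\frac25(1-\omega)$ whenever $\rho\ge1/2$.

**Three ranges of $\rho$.** If $\rho\ge1$, the term with $\Theta$ in (28) is nonnegative, and

$$
-\ell'\ge\frac{(1-\rho)^2}{4}+\frac{2\rho(1-\omega)}{20\pi}.
$$

If $1/2\le\rho\le1$, then

$$
(1-q)\Theta\le(1+\rho)\Big[\frac{(1-\rho)^2}{8}+2\Theta^2\Big]\le\frac{(1-q)(1-\rho)}{8}+\frac{1-\omega}{200}.
$$

Since $\frac1{8\pi}-\frac1{200}>\frac1{32}$, inequality (28) gives $-\ell'\ge(1-\rho)^2/8+(1-\omega)/32$.

If $\rho\le1/2$, then $-\ell'\ge\frac34\big(\frac18-\frac1{80}\big)>\frac1{12}$, while $d/K\le5/4$.

In each case $-\ell'\ge d/(64K)$. ∎

### C.4 Proof of Theorem 2

By Lemma 3 and (9), for the stated $\mu$,

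$$
\dot V\le-\frac{d}{128K}+C\mu\sigma^2 .
$$

Thus $V$ is bounded on bounded intervals after $\tau_1$. This keeps $p$ bounded and $r$ away from zero, so the solution is global and Lemma 3 continues to apply.

While $d\ge d_0$, the bound on $\mu$ gives $\dot V\le-d_0/(256K)$. Since $V\ge0$, estimate (26) shows that $d\le d_0$ at some time before $CK^{10}\log(K/\beta)$. Lemma 2 completes the proof. ∎

### C.5 Proof of Corollary 1

Add the equation $\dot v=\alpha\,\mathbb E[(y_0^*-y_0)g(h)]$ to (2). The proof of Lemma 1 applies to the enlarged system.

At $\alpha=\mu=0$, Theorem 2 gives a finite time at which $d<d_0$. By continuous dependence on parameters, the same holds for small $\alpha$ and $\mu$, with $v$ close to its initial value.

Let $e=v-v^*$, so that $y_0-y_0^*=e\cdot g(h)+v^*\cdot(g(h)-g(h^*))$. While $d\le d_0$, we have $\mathbb E(e\cdot g(h))^2\ge c|e|^2$. The main task adds to $\zeta$ a term of $L^2$ norm at most $C\alpha|v|\big(\sqrt K|e|+|v^*|\sqrt d+\sigma\big)$. With Lemma 2, for bounded $v$ and small $\alpha,\mu$,

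$$
\frac{d}{d\tau}|e|^2\le\alpha\big(-c|e|^2+|v^*|^2d\big),\qquad \dot d\le-cd+C'\alpha|e|^2+C'\mu\sigma^2 .
$$

The first inequality bounds $|e|$ uniformly in $\alpha$. The second then keeps $d\le d_0$ for all later times. At large times $|e|\le1+C|v^*|$, so $C'$ can then be taken to depend only on $K$ and $v^*$.

Taking upper limits gives $\limsup|e|^2\le C'\limsup d$ and $\limsup d\le C'\alpha\limsup|e|^2+C'\mu\sigma^2$. For small $\alpha$, both upper limits are at most $C'\mu\sigma^2$. Finally, $\epsilon_{\rm main}\le C'(|e|^2+d)$. ∎

## D The subspace learned under an orthogonality constraint

### D.1 The limiting equation

Expanding the exponential in (5), one step changes $R$ by

$$
\frac\mu N\Big(\zeta h^{*T}-h\zeta^TR-\frac\mu2\frac{|x|^2}{N}\zeta\zeta^TR\Big)+O_{L^2}(N^{-3/2}).
$$

The proof of Lemma 1 applies while $\|R\|<1$. Use (6) with $Q=I$. The terms containing $B$ cancel because $B$ is symmetric, which leaves $\dot R=G-RG^TR-\frac\mu2\mathcal NR$.

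By continuous dependence on $\mu$ over bounded times, it suffices to study

$$
\dot R=G-RG^TR,\qquad R(0)=0, \tag{29}
$$

and to check that $\|R\|<1$ at finite times. Here $G=\nabla\Psi$, where $\Psi(R)=\sum_a\beta_a\mathbb E[F_a(h)F_a(h^*)]$. Gaussian integration by parts gives

$$
G(R)=\sum_a\beta_a\,\mathbb E\big[\nabla F_a(h)\nabla F_a(h^*)^T\big].
$$

### D.2 Positivity

Let $t^a_k(y)$ be the $k$-th normalized Hermite tensor of $y\cdot\nabla F_a$. Mehler's formula gives

$$
y^TG(R)\,y'=\sum_a\beta_a\sum_{k\ge0}\big\langle t^a_k(y),R^{\otimes k}t^a_k(y')\big\rangle. \tag{30}
$$

The series converges uniformly on $\|R\|\le1$, so $G$ is continuous there. If $R$ is symmetric, so is $G(R)$. If $0\preceq R\preceq R'$, then $0\preceq G(R)\preceq G(R')$.

The matrix $G(P_U)$ is the weighted sum of the second moment matrices of $\mathbb E[\nabla F_a\mid P_Uh]$. Hence $U_{j+1}=\operatorname{range}G(P_{U_j})$. Call $U$ *closed* if $\operatorname{range}G(P_U)\subseteq U$. By monotonicity, the $U_j$ increase and $U_*$ is the smallest closed subspace.

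For $y\perp U_*$, formula (30) at $R=P_{U_*}$ shows that $P_{U_*}^{\otimes k}t_k^a(y)=0$ for all $a$ and $k$. Thus $G(R)y=0$ whenever $R$ is symmetric with range in $U_*$. The linear space of such matrices is therefore invariant under (29).

Within this space, the positive semidefinite cone is invariant. Indeed, if $R\succeq0$ and $Ry=0$, then $y^T\dot Ry=y^TGy\ge0$, so the vector field lies in the tangent cone. Finally,

$$
\frac{d}{d\tau}(I-R)=-\tfrac12\big[(I+R)G(I-R)+(I-R)G(I+R)\big].
$$

This equation has the form $\dot Z=MZ+ZM^T$ with $M$ bounded, so $I-R$ stays positive definite. The solution is therefore global, with $0\preceq R\preceq P_{U_*}$ and $\|R\|<1$.

### D.3 Proof of Theorem 3 and its consequences

In an eigenbasis of $R$, with eigenvalues $r_i\in[0,1]$,

$$
\dot\Psi=\operatorname{tr}(G^2-GRGR)=\sum_{ij}G_{ij}^2(1-r_ir_j)\ge0 .
$$

The function $\Psi$ is bounded and $\dot\Psi$ is uniformly continuous in time, so $\dot\Psi\to0$.

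Let $R_\infty$ be a limit point, and put $U=\ker(I-R_\infty)$. The displayed sum vanishes at $R_\infty$, so $G(R_\infty)$ has range in $U$. Since $P_U\preceq R_\infty$, monotonicity shows that $U$ is closed. Hence $U\supseteq U_*$, and $R_\infty\succeq P_{U_*}$. Together with D.2, this gives $R_\infty=P_{U_*}$.

At this limit, $h$ and $h^*$ share their component in $U_*$ and are conditionally independent given it. This gives the formula for $\epsilon_{\rm main}$. ∎

The subspace $U_*$ does not depend on the weights, and it can only grow when a task is added. This proves the first consequence.

For the second, let $c_k$ now denote the squared Hermite coefficients of $g$. The task $u\cdot g(h)$ contributes to $G(R)$ a positive multiple of

$$
\sum_{k\ge1}kc_k\,(uu^T)\circ R^{\circ(k-1)} .
$$

Since $c_1>0$, we have $u\in U_*$. Since $g$ is not affine, $c_k>0$ for some $k\ge2$. Closedness then makes $U_*$ stable under entrywise multiplication by $u^{\circ(k-1)}$. The vectors $u^{\circ(1+j(k-1))}$, for $0\le j<K$, span $\mathbb R^K$ by the Vandermonde determinant. Thus $U_*=\mathbb R^K$.

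For the third, the main task has $\mathbb E\nabla F_0=0$, so alone it gives $U_*=\{0\}$. The auxiliary task supplies the first coordinate direction. Then $\mathbb E[\partial_2F_0\mid h_1]=g(h_1)\,\mathbb Eg'(h_2)$ is nonzero, and it supplies the second.
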